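# EXTREMAL EXTENSIONS OF MAXIMAL DUAL FEASIBLE FUNCTIONS TO NEGATIVE ARGUMENTS, AND A UNIVERSAL FUNCTION FOR INTEGER PROGRAMS IN EQUATION FORM

Claude

*Autonomous unpublished manuscript*

**Keywords:** Integer programming, Dual feasible functions, Extremal functions, Valid inequalities.

**Abstract:** Dual feasible functions (DFFs) with domain $\mathbb R$ give valid inequalities for integer programs with coefficients of any sign, and the extremal ones are regarded as the strongest. We determine what an extremal DFF can look like on $[0,1]$. A classical maximal DFF, continuous or not, extends to an extremal DFF on $\mathbb R$ if and only if it is the identity or has right derivative zero at the origin. It need not be extremal itself. Hence, every nondecreasing function on a compact interval is, after rescaling, a piece of an extremal DFF. For continuous functions on larger intervals, the only further obstruction is periodicity up to a linear term. We also construct one extremal two-slope DFF whose inequalities describe, in a single round, the integer hull of every pure integer program in equation form with integer data. The multipliers needed for this can be very large.

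## 1 INTRODUCTION

Dual feasible functions (DFFs) go back to (Johnson, 1973). On the domain $[0,1]$, they provide bounds for packing problems and cuts for constraints with nonnegative data (see (Fekete and Schepers, 2001) and (Clautiaux et al., 2010)). In (Rietz et al., 2012), maximal and extremal DFFs were defined on the whole real line, and it was shown that the formulas of several classical functions fail there. Maximal extensions by other formulas are described in (Alves et al., 2016).

Maximality is a weak requirement, because an average of two DFFs gives nothing that the two do not imply. One therefore wants to know the extremal functions. In (Köppe and Wang, 2018), a two-slope theorem was proved for them, and every continuous symmetric maximal DFF was approximated uniformly by extremal two-slope functions. Similar approximations hold for the group problem of (Gomory and Johnson, 1972), see (Basu et al., 2018) and (Lebair and Basu, 2018). For rational piecewise linear functions of the one-row group problem, the values on a finite grid can be preserved (Köppe and Zhou, 2018). These constructions replace the given function by a fine zigzag, so they do not tell which shapes an extremal function can have.

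We show that, outside the periodic case, the function need not be changed at all on a bounded interval. If its right derivative at the origin is zero, then extremality can be forced by the values at remote positive and negative arguments. This gives a complete description of the restrictions of extremal DFFs to $[0,1]$.

**Example 1.** *The function $\varphi(x)=3x^2-2x^3$ is a maximal DFF on $[0,1]$, because $\varphi\ge0$, $\varphi(x)+\varphi(1-x)=1$ and*
$$\varphi(x+y)-\varphi(x)-\varphi(y)=6xy(1-x-y).$$
*It is not extremal on $[0,1]$. For $\eta(x)=x^2(1-x)^2(1-2x)$, the polynomial $\eta(x+y)-\eta(x)-\eta(y)$ is divisible by $xy(1-x-y)$, and hence $\varphi\pm\varepsilon\eta$ are maximal DFFs for small $\varepsilon$. Nevertheless, Theorem 1 gives a Lipschitz continuous extremal DFF on $\mathbb R$ that equals $\varphi$ on all of $[0,1]$.*

Our second result concerns the number of functions that are needed. Superadditive duality obtains each valid inequality from a function that depends on the instance (Nemhauser and Wolsey, 1988). The procedure of (Chvátal, 1973) uses one fixed function, but it may need many rounds. For pure integer programs in equation form with integer data, we show that one fixed extremal DFF and one round suffice.

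Section 2 contains the definitions and the extension theorem. The tools for its proof are developed in Section 3, and the proof follows in Section 4. Section 5 gives examples. The universal function is constructed in Section 6.

## 2 DEFINITIONS AND THE EXTENSION THEOREM

Throughout, $\mathbb N$ contains $0$, and $W$ is either $\mathbb R$ or an interval $[-M,1+M]$ with $M\ge0$. *Piecewise linear* means continuous with finitely many linear pieces on each bounded interval. A function is *quasi-periodic* if it is the sum of a linear and a periodic function.

**Definition 1.** *A function $f:W\to\mathbb R$ is a* DFF on $W$ *if $\sum x_i\le1$ implies $\sum f(x_i)\le1$ for every finite family of points $x_i\in W$. A function is* symmetric *if $f(x)+f(1-x)=1$ on its domain.*

**Definition 2.** *A DFF $f$ on $\mathbb R$ is* maximal (a MDFF) *if the only DFF $g\ge f$ is $f$. A MDFF $f$ is* extremal *if $2f=g_1+g_2$ with MDFFs $g_1,g_2$ implies $g_1=g_2=f$.*

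The classical MDFFs are exactly the symmetric DFFs on $[0,1]$ (Carlier and Néron, 2007). On the real line, we use the following result, which completes Theorem 1 of (Rietz et al., 2012).

**Proposition 1** (Köppe and Wang, 2018, Theorem 4)**.** *A function $f:\mathbb R\to\mathbb R$ is a MDFF if and only if $f(0)=0$, $f$ is superadditive, $f\ge0$ on $[0,\infty)$, and $f$ is either symmetric or of the form $cx$ with $0\le c<1$.*

A superadditive function that is nonnegative on $[0,1]$ is nonnegative on $[0,\infty)$, and hence nondecreasing. The identity $\mathrm{id}$ is extremal: two MDFFs with average $\mathrm{id}$ are additive and monotone, so they are linear with slopes at most $1$.

Every symmetric DFF $f$ on $W$ has $f(0)=0$, because $f(0)\le0$ and $f(1)\le1$. It is nondecreasing, because $x\le y$ gives $f(x)+f(1-y)\le1$. Define
$$s(f):=\inf_{0<x\le1}\frac{f(x)}x,\qquad t_-(f):=\sup_{x\in W,\ x>0}\frac{f(x)}x,\qquad t_+(f):=\inf_{x\in W,\ x<0}\frac{f(x)}x,$$
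with $t_+=\infty$ if $W=[0,1]$. Since $f(y)\ge\lfloor y/x\rfloor f(x)$ for $0<x\le y\le1$, the number $s(f)\in[0,1]$ is the right derivative of $f$ at $0$.

**Proposition 2.** *A symmetric DFF $f$ on $W$ satisfies $1\le t_-\le t_+$ and $t_-<\infty$. For every real $t\in[t_-,t_+]$,*
$$0\le tx-f(x)\le t-1\qquad(x\in W).\tag{1}$$

*Proof.* We have $t_-\ge f(1)=1$. For $x>0>y$ in $W$, Definition 1 gives $kf(x)+\lceil kx/|y|\rceil f(y)\le1$. Dividing by $kx$ and letting $k\to\infty$ yields $f(x)/x\le f(y)/y$. Hence $t_-\le t_+$, and $t_-$ is finite if $W\ne[0,1]$. On $(0,1]$, we have $f(x)\le1/\lfloor1/x\rfloor\le2x$, which covers the remaining case. The left inequality in (1) follows from the definition of $t_\pm$, and the right one follows by symmetry. □

**Theorem 1.** *Let $\varphi\ne\mathrm{id}$ be a symmetric DFF on $[-M,1+M]$, where $M\ge0$.*

*(a) If $s(\varphi)>0$, then no extremal MDFF extends $\varphi$.*

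*(b) If $s(\varphi)=0$ and $t_-(\varphi)<t<t_+(\varphi)$, then $\varphi$ extends to an extremal MDFF $g$ for which $g(x)-tx$ is bounded. If $\varphi$ is continuous, Lipschitz continuous or piecewise linear, then $g$ can be chosen with the same property.*

*(c) If $t_-(\varphi)=t_+(\varphi)$, then $\varphi$ extends to a MDFF. All such extensions $g$ have the same right limits $g(x+)$, and $x\mapsto g(x+)$ is quasi-periodic. If $\varphi$ is continuous, then the extension is unique and quasi-periodic.*

Part (b) is the main assertion. Part (a) is a known type of argument, see Lemma 2 of (Köppe and Wang, 2018). Case (c) cannot occur for $M=0$, so we obtain the following characterization.

**Corollary 1.** *A classical MDFF $\varphi$ is the restriction to $[0,1]$ of an extremal MDFF on $\mathbb R$ if and only if $\varphi=\mathrm{id}$ or $s(\varphi)=0$.*

By Proposition 1, the only other restriction of an extremal MDFF to $[0,1]$ is the zero function.

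## 3 TOOLS FOR CONSTRUCTING MDFFS

In view of (1), we write our functions as $tx-(t-1)p(x)$ and work with $p$.

**Definition 3.** *A* cost function *is a subadditive function $p:\mathbb R\to[0,\infty)$ with $p(0)=0$ and $p(1)\ge1$. It is* coercive *if $p(x)\ge\gamma|x|$ for some $\gamma>0$ and all $x$. A finite family $(x_i)$ is* tight *for $p$ if $\sum x_i=1$ and $\sum p(x_i)=1$. A point $x$ is* settled *if $(x,1-x)$ is tight.*

Every family with sum $1$ has cost at least $1$. Therefore, if $p'\le p$ are cost functions, each tight family of $p$ is tight for $p'$, and $p'=p$ at its points. In particular, the value at a settled point cannot change when the cost function is lowered.

The symmetrization of (Clautiaux et al., 2010) switches at the argument $1/2$, and it can fail on $\mathbb R$ (Rietz et al., 2012, Proposition 6). We switch according to the function value, as is done for particular functions in (Basu et al., 2018) and (Lebair and Basu, 2018).

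**Proposition 3.** *Let $p$ be a cost function, and put $p^*(x):=1-p(1-x)$.*

*(a) Let $h:\mathbb R\to\mathbb R$ be symmetric, with $h(x+y)\le h(x)+p(y)$ for all $x,y$ and $\max\{h,p^*\}\ge1/3$. One may always take $h=1/2$. Then*
$$\pi:=\min\{p,\max\{h,p^*\}\}$$
*is a symmetric cost function with $\min\{p,1/3\}\le\pi\le p$.*

*(b) If $p$ is coercive and $n\in\mathbb N$, then some coercive cost function $p'\le p$ settles all points of $[-n,1+n]$. It is piecewise linear if $p$ is.*

*Proof.* (a) The bounds are clear. Since $p^*\le p$, the function $\pi$ is the median of $p^*$, $h$ and $p$. The operation $w\mapsto1-w(1-\cdot)$ interchanges $p$ and $p^*$ and fixes $h$, so $\pi$ is symmetric. Each of the three functions satisfies $w(x+y)\le w(x)+p(y)$, and hence so does $\pi$.

By symmetry, subadditivity means that $\pi(x)+\pi(y)+\pi(z)\ge1$ whenever $x+y+z=1$. If $\pi=p$ at one of these points, say $z$, then the sum is at least $\pi(x)+\pi(y+z)=1$. Otherwise, each term is at least $1/3$.

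(b) Let $p(x)\ge\gamma|x|$, and take $\pi$ from (a) with $h=1/2$. Choose $0<\gamma'\le\gamma$ with $\gamma'(1+n)\le1/3$, and put $p'(x):=\max\{\pi(x),\gamma'|x|\}$. A maximum of subadditive functions is subadditive. Moreover, $p'\le p$, and $p'=\pi$ on $[-n,1+n]$. □

The next proposition provides the starting point of the construction.

**Proposition 4.** *Let $\varphi$ be a symmetric DFF on $W=[-M,1+M]$, and let $t>1$ be a real number in $[t_-,t_+]$. There is a cost function $p_0$ with the following properties.*

1. *For every cost function $p\le p_0$, the function $g_p(x):=tx-(t-1)p(x)$ is nondecreasing and extends $\varphi$. It is a MDFF if $p$ is symmetric.*
2. *If $\varphi$ is continuous or Lipschitz continuous, then so is every cost function $p\le p_0$.*
3. *If $t_-<t<t_+$, then $p_0$ is coercive, and it is piecewise linear if $\varphi$ is.*

*Proof.* Put $c(x):=(tx-\varphi(x))/(t-1)$ on $W$. This function is symmetric, takes values in $[0,1]$ by (1), and satisfies
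$$\sum x_i=1\ \Longrightarrow\ \sum c(x_i)\ge1.\tag{2}$$

If $M=0$, we also define $c$ at negative arguments. Let $\omega(\delta)$ be the supremum of $|c(x)-c(y)|$ over $x,y\in[0,1]$ with $|x-y|\le\delta$. If $c$ has a Lipschitz constant $L$, take $\omega(\delta):=L\delta$ instead. In both cases, $\omega$ is finite, nondecreasing and subadditive. Set $c(-\delta):=\omega(\delta)+\delta$ for $\delta>0$.

We check that (2) remains true. Let the negative terms add up to $-\delta$, so that they cost at least $\omega(\delta)$. Let $x_1,x_2,\dots$ be the other terms, and let $k$ be the first index with $x_1+\dots+x_k\ge1$. Then $y:=1-x_1-\dots-x_{k-1}$ satisfies $0<y\le x_k\le y+\delta$. Hence,
$$\sum_{i\le k}c(x_i)\ge\sum_{i<k}c(x_i)+c(y)-\omega(\delta)\ge1-\omega(\delta),$$
as required.

The domain of $c$ now contains a neighborhood of $0$ for every $M$. Let $p_0(x)$ be the infimum of $\sum c(x_i)$ over all finite families in this domain with sum $x$. By (2), $p_0$ is a cost function.

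1. A cost function $p\le p_0$ satisfies $p\le c$ and $p(x)+p(1-x)\ge1$ on $W$. Hence $p=c$ on $W$, and $g_p$ extends $\varphi$. As $g_p$ is superadditive and nonnegative on $[0,1]$, it is nondecreasing. Proposition 1 gives the last assertion.

2. For all $x$ and small $y$, subadditivity gives $|p(x+y)-p(x)|\le\max\{c(y),c(-y)\}$. The right side is $o(1)$ or $O(|y|)$, respectively.

3. The choice of $t$ gives $c(x)\ge\gamma|x|$ for some $\gamma>0$, and $p_0$ inherits this bound. Now let $\varphi$ be piecewise linear, and count $0$ and the endpoints of the domain among the breakpoints of $c$. Two terms that are not breakpoints can be moved in opposite directions, without raising the cost, until one becomes a breakpoint. Thus, it suffices to use families with at most one such term. The finitely many nonzero breakpoints have positive costs, so their multiplicities can be bounded when $x$ lies in a bounded interval. There, the continuous function $p_0$ is a minimum of finitely many affine functions defined on intervals. □

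Coercivity leaves room far from the origin. The following proposition says that any consistent finite pattern of costs can be placed there.

**Proposition 5.** *Let $p$ be a coercive cost function, let $\xi_1,\dots,\xi_n:\mathbb R^d\to\mathbb R$ be affine functions, and let $c_1,\dots,c_n>0$. Suppose that*
$$\sum_i z_ic_i+p\Big(1-\sum_i z_i\xi_i\Big)\ge1\tag{3}$$
*for every $z\in\mathbb N^n$ for which $\sum z_i\xi_i$ is a constant function. Then there are $u\in\mathbb R^d$ and a coercive cost function $p'\le p$ with $p'(\xi_i(u))\le c_i$ for all $i$. It is piecewise linear if $p$ is.*

*Proof.* Let $p(x)\ge\gamma|x|$. Only finitely many $z\in\mathbb N^n$ have $\sum z_ic_i<1$. Choose $u$ such that $|1-\sum z_i\xi_i(u)|\ge1/\gamma$ for each of them for which $\sum z_i\xi_i$ is not constant. A large multiple of a vector outside finitely many hyperplanes will do. Then (3) holds at $u$ for all $z\in\mathbb N^n$. Define
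$$p'(x):=\inf_{z\in\mathbb N^n}\Big\{\sum_i z_ic_i+p\Big(x-\sum_i z_i\xi_i(u)\Big)\Big\}.$$
This function is subadditive, and it satisfies $p'\le p$, $p'(1)\ge1$ and $p'(\xi_i(u))\le c_i$. If $0<\gamma'\le\gamma$ and $\gamma'|\xi_i(u)|\le c_i$ for all $i$, then the triangle inequality gives $p'(x)\ge\gamma'|x|$. If $p$ is piecewise linear, only finitely many $z$ matter on each bounded interval, and so $p'$ is piecewise linear. □

We now come to the central step. It uses a long chain of tight families, along which the cost repeatedly rises by $p(a)$ and falls back. Any error at $a$ accumulates along the chain, and a bounded function cannot absorb it.

**Proposition 6.** *Let $p$ be a coercive cost function with $p(1/2)=1/2$. Let $0<p(a)\le1/2$, and let $N\ge1$ be an integer. There is a coercive cost function $p'\le p$, piecewise linear if $p$ is, with the following property. If $H\ge0$ and $\rho:\mathbb R\to[0,H]$ satisfies $\sum\rho(x_i)=H$ for every tight family of $p'$, then*
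$$|\rho(a)-Hp(a)|\le3H/N.$$

*Proof.* Put $a_1:=a$, $a_2:=1/2$ and $\alpha_\nu:=p(a_\nu)$ for $\nu=1,2$. Choose $\beta=1/(2q)$ with a positive integer $q$ such that $\beta\le\alpha_1$ and, if $\alpha_1<1/2$, also $\alpha_1+\beta\le1/2$. For $0\le k\le N$, let
$$l_{\nu,k}:=\lfloor k\alpha_\nu/\beta\rfloor,\qquad v_{\nu,k}:=\tfrac14+k\alpha_\nu-l_{\nu,k}\beta.$$
The integers $l_{\nu,k}$ increase strictly with $k$. We apply Proposition 5 to the following affine functions of three variables $(B,Y_1,Y_2)$:

| Function | Cost |
|---|---|
| $B$ | $\beta$ |
| $y_{\nu,k}:=Y_\nu+ka_\nu-l_{\nu,k}B$ | $v_{\nu,k}$ |
| $\bar y_{\nu,k}:=1-a_\nu-y_{\nu,k}$ | $1-\alpha_\nu-v_{\nu,k}$ |

We have $1/4\le v_{\nu,k}<1/4+\beta$, and $v_{\nu,k}=1/4$ if $\alpha_\nu=1/2$. Hence, all costs in the last two rows are at least $1/4$.

To verify (3), consider a constant sum of these functions. Since $Y_\nu$ cancels, the sum contains equally many terms $y_{\nu,\cdot}$ and $\bar y_{\nu,\cdot}$ for each $\nu$. We distinguish three cases by the total number of these pairs.

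1. There is no pair. Then the sum is empty, and (3) reads $p(1)\ge1$.
2. There are at least two pairs. Then the costs alone add up to at least $1$.
3. The sum is $y_{\nu,i}+\bar y_{\nu,j}+mB$ with $m\in\mathbb N$. Since $B$ cancels, $m=l_{\nu,i}-l_{\nu,j}$, and hence $i\ge j$. The left side of (3) equals
$$1+(i-j-1)\alpha_\nu+p\big((j-i+1)a_\nu\big).$$
This is $1$ if $i=j$, and it is at least $1$ if $i>j$.

Proposition 5 thus provides $p'$ and numerical values of $B,Y_1,Y_2$. For $0\le k<N$, consider the two families
$$(y_{\nu,k},\ a_\nu,\ \bar y_{\nu,k})\qquad\text{and}\qquad(y_{\nu,k+1},\ B,\dots,B,\ \bar y_{\nu,k}),$$
where $B$ occurs $l_{\nu,k+1}-l_{\nu,k}$ times. Both have sum $1$ and $p'$-cost at most $1$, so both are tight. Subtracting the two equations for $\rho$ and summing over $k$ gives
$$|N\rho(a_\nu)-l_{\nu,N}\,\rho(B)|=|\rho(y_{\nu,N})-\rho(y_{\nu,0})|\le H.\tag{4}$$

The family $(1/2,1/2)$ is tight, so $\rho(a_2)=H/2$. Since $l_{2,N}=Nq$, inequality (4) with $\nu=2$ yields $|\rho(B)-\beta H|\le H/(Nq)$. With $l:=l_{1,N}\le Nq$, we conclude that
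$$N|\rho(a)-\alpha_1H|\le|N\rho(a)-l\rho(B)|+l\,|\rho(B)-\beta H|+|l\beta-N\alpha_1|\,H\le3H.\qquad\square$$

## 4 EXTREMAL EXTENSIONS

*Proof of Theorem 1.* We treat (a) first, then (c), and finally (b). Every MDFF $g$ extending $\varphi$ has $g(1)=1$, and so it is symmetric by Proposition 1.

(a) Let $g$ be such an extension, and let $s:=s(\varphi)\in(0,1]$. The functions $g\pm s\,(g-\mathrm{id})$ are superadditive, symmetric and zero at $0$. They are nonnegative on $[0,1]$, because $g(x)\ge sx$ there. Hence, they are two distinct MDFFs with average $g$.

(c) Here $M>0$. Let $t:=t_-(\varphi)=t_+(\varphi)$. Since $\varphi\ne\mathrm{id}$, inequality (1) gives $t>1$. An extension exists by Propositions 4 and 3(a).

Let $g$ be any MDFF extending $\varphi$. Then $t_-(\varphi)\le t_-(g)\le t_+(g)\le t_+(\varphi)$, so $\rho(x):=tx-g(x)$ is nonnegative. It is subadditive, and $\rho(x)\le tx$ for $x\ge0$. The function $\rho^+(x):=tx-g(x+)$ is subadditive and lower semicontinuous, with $0\le\rho^+\le\rho$. Therefore, its zero set $Z$ is closed, and $Z+Z\subseteq Z$.

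By the definition of $t_\pm(\varphi)$, there are sequences $x_n\in(0,1+M]$ and $y_n\in[-M,0)$, depending only on $\varphi$, with
$$\rho(x_n)/x_n\to0,\qquad\rho(y_n)/y_n\to0.$$
We may assume that $x_n\to\bar x$ and $y_n\to\bar y$. Both limits lie in $Z$. We have $\bar x>0$, since otherwise
$$t-1=\rho(1)\le\lfloor1/x_n\rfloor\rho(x_n)+tx_n\to0.$$
If $\bar y=0$, then $\rho(-M)\le\lceil M/|y_n|\rceil\rho(y_n)+t|y_n|\to0$, so $-M\in Z$. In either case, $Z$ contains a point $-q\in[-M,0)$ that depends only on $\varphi$.

By Dirichlet's approximation theorem, there are integers $k,l\ge1$ with $k\bar x-lq$ arbitrarily close to $0$. The points $k\bar x-(l-1)q$ lie in $Z$, and hence $q\in Z$. Subadditivity now gives $\rho^+(x\pm q)\le\rho^+(x)$, so $\rho^+$ has period $q$ (compare Proposition 5 of (Rietz et al., 2012)). Its values on $[-q,0)$ are determined by $\varphi$. If $\varphi$ is continuous, then $\rho^+$ is continuous on an interval longer than a period, and thus everywhere. Monotonicity then gives $g(x)=g(x+)$ for all $x$.

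(b) Start with the coercive function $p_0$ of Proposition 4. It settles $[0,1]$, so $p_0(1/2)=1/2$. We construct coercive cost functions $p_0\ge p_1\ge\cdots$. Stage $n\ge1$ has three steps.

1. Lower the current function by Proposition 3(b), so that $J_n:=[-n,1+n]$ is settled. The values on $J_n$ will not change again.
2. Let $D_n$ consist of the interior points of $J_n$ that are rational or at which the current function is discontinuous. This set is countable, by the monotonicity in Proposition 4. Enumerate it as $a_{n,1},a_{n,2},\dots$
3. Apply Proposition 6 with $N=n$, successively, to each point $a_{i,k}$ with $i,k\le n$ whose value lies in $(0,1/2]$. Call the result $p_n$.

The pointwise limit $\pi$ of the $p_n$ is a cost function. It equals $p_n$ on $J_n$, so it is symmetric and vanishes only at $0$. By Proposition 4,
$$g(x):=tx-(t-1)\pi(x)$$
is a MDFF extending $\varphi$, and it inherits continuity and Lipschitz continuity. If $\varphi$ is piecewise linear, then so are all $p_n$, and hence $g$. Also, $g(x)-tx$ is bounded. The set $D:=\bigcup D_n$ consists of the rationals and the discontinuities of $g$, and it is invariant under $x\mapsto1-x$.

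Suppose that $2g=g_1+g_2$ with MDFFs $g_1,g_2$. For each tight family of $\pi$, we have $\sum g(x_i)=1$. Since $g_1$ and $g_2$ are DFFs, this forces $\sum g_1(x_i)=1$. In particular, $g_1$ is symmetric. Put
$$H:=t_-(g_1)-1,\qquad\rho(x):=(1+H)x-g_1(x).$$
By Proposition 2, $0\le\rho\le H$. Moreover, $\sum\rho(x_i)=H$ for each tight family of $\pi$, and hence for each tight family of every function used in the construction.

Every $a\in D$ with $0<\pi(a)\le1/2$ was treated in step 3 for all large $n$. Proposition 6 therefore gives $\rho(a)=H\pi(a)$. This equation also holds at $0$, and by symmetry it holds on all of $D$. With $\lambda_1:=H/(t-1)$, it reads
$$g_1=\lambda_1g+(1-\lambda_1)\,\mathrm{id}\quad\text{on }D.\tag{5}$$
The set $D$ is dense, $g_1$ is monotone, and the right side is continuous at every point outside $D$. Thus, (5) holds on $\mathbb R$.

Divide (5) by $x$ and let $x\downarrow0$. Since $s(\varphi)=0$ and $g_1(x)\ge0$ for $x>0$, we obtain $\lambda_1\le1$. In the same way, $g_2=\lambda_2g+(1-\lambda_2)\,\mathrm{id}$ with $\lambda_2\le1$. Because $g\ne\mathrm{id}$, the equation $2g=g_1+g_2$ gives $\lambda_1+\lambda_2=2$. Hence $g_1=g_2=g$. □

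For continuous functions, we can now say exactly when a failure of extremality is visible on a bounded interval.

**Corollary 2.** *For a continuous MDFF $f$ on $\mathbb R$, the following are equivalent:*

1. *on every bounded interval, $f$ coincides with some extremal MDFF;*
2. *$f$ is extremal, or $f$ is not quasi-periodic and has right derivative zero at the origin.*

*Proof.* The identity satisfies both statements. If $f(x)=cx$ with $c<1$, then no other MDFF agrees with $f$ on $[0,1]$, and both statements mean that $f$ is extremal.

Otherwise, $f$ is symmetric, and its restriction $\varphi$ to $[-M,1+M]$ differs from the identity for large $M$. If $s(f)>0$, both statements fail by Theorem 1(a). If $f$ is quasi-periodic with period $q>0$, then $f(q)/q=f(-q)/(-q)$. Hence $t_-(\varphi)=t_+(\varphi)$ for $M\ge q$, and by (c) both statements again mean that $f$ is extremal. In the remaining case, (c) shows that $t_-(\varphi)<t_+(\varphi)$ for all large $M$, and (b) applies. □

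## 5 EXAMPLES

**Example 2.** *The formulas of the classical MDFFs $f_{FS,1}$, $f_{CCM,1}$ and $f_{LL,2}$ do not in general define MDFFs on $\mathbb R$ (Rietz et al., 2012). All three functions vanish on an interval $[0,\varepsilon)$. By Corollary 1, each of them has an extremal extension, and so does every finite convex combination of them.*

Monotonicity is in fact the only restriction on the shape of a piece of an extremal function.

**Proposition 7.** *Every nondecreasing real function $\kappa$ on a compact interval is, after increasing affine changes of its argument and its value, a restriction of an extremal MDFF. This MDFF can be chosen continuous if $\kappa$ is continuous.*

*Proof.* Rescale $\kappa$ so that it maps $[2/5,9/20]$ into $[0,1/2]$. Let $\varphi:=\kappa$ there, $\varphi:=0$ on $[0,1/3]$, and $\varphi(1/2):=1/2$. Interpolate linearly in the two gaps, and extend to $[0,1]$ by symmetry. Then $\varphi$ is nondecreasing. A family in $[0,1]$ with sum at most $1$ has at most two members above $1/3$. For two such members, $\varphi(x)+\varphi(y)\le\varphi(x)+\varphi(1-x)=1$. Hence, $\varphi$ is a symmetric DFF with $s(\varphi)=0$, and Theorem 1(b) applies. □

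Taking the Cantor function for $\kappa$ gives a continuous extremal MDFF that is not absolutely continuous. Other choices give extremal MDFFs whose jumps are dense in an interval.

## 6 USING ONE MDFF TO COMPUTE INTEGER HULLS

Let $\mathbf A\in\mathbb Z^{m\times n}$ have columns $\mathbf a_j$, let $\mathbf b\in\mathbb Z^m$, and put
$$P:=\{\mathbf x\in\mathbb R^n_+:\mathbf{Ax}=\mathbf b\},\qquad X:=P\cap\mathbb N^n.$$
Inequality constraints with integer data are brought to this form by slack variables. For a MDFF $F$ and any $\mathbf u\in\mathbb Q^m$, superadditivity shows that
$$\sum_{j=1}^nF(\mathbf u^\top\mathbf a_j)\,x_j\le F(\mathbf u^\top\mathbf b)\tag{6}$$
is valid for $X$.

**Theorem 2.** *There is a piecewise linear extremal MDFF $F$ with slopes $0$ and $3$, computable in polynomial time at rational arguments, such that for all integer $\mathbf A$ and $\mathbf b$ of any dimensions:*

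*(a) $\operatorname{conv}X$ is the set of points of $P$ that satisfy (6) for all $\mathbf u\in\mathbb Q^m$;*

*(b) if $P$ is nonempty and bounded, then every rational inequality valid for $X$ is implied on $P$ by a single inequality (6).*

Part (b) needs no assumption on the signs of the data. The proof draws on three earlier ideas: aggregation of equations (Bradley, 1971), exactness of relaxations over large finite groups (Bell and Shapiro, 1977), and the storage of a countable family in one univariate function, which is used for neural networks in (Maiorov and Pinkus, 1999). Here, the storage must preserve superadditivity.

*Proof.* We first construct a function on $\mathbb Z$. A *table* is a subadditive function $\tau:\mathbb Z/q\mathbb Z\to\mathbb N$, with $q\ge2$, that vanishes exactly at $0$. Encode tables as positive integers by listing their values in a fixed binary code. For $k\ge1$, let $\tau_k$ be the table with code $k$. If $k$ is not such a code, take the table with $q=2$ and $\tau(1)=1$. Let $q_k$ be the modulus of $\tau_k$, and put
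$$Q_k:=q_1\cdots q_{k-1},\qquad\varepsilon_0:=\tfrac13,\qquad\varepsilon_k:=\varepsilon_{k-1}/\max\tau_k.$$
The *level* of an integer $z\ne0$ is the largest $k$ with $Q_k\mid z$. Define $\sigma(0):=0$ and
$$\sigma(z):=\varepsilon_k\,\tau_k(z/Q_k)\in[\varepsilon_k,\varepsilon_{k-1}]\quad\text{if }z\text{ has level }k.$$

The function $\sigma$ is subadditive. Indeed, let $z,z'$ have levels $k\le k'$. If $k<k'$, then $\sigma(z+z')=\sigma(z)$. If $z$, $z'$ and $z+z'$ all have level $k$, use the subadditivity of $\tau_k$. In the remaining case, $\sigma(z+z')\le\varepsilon_k\le\sigma(z)$.

Next, define
$$d(x):=\operatorname{dist}(3x,2\mathbb Z),\qquad p(x):=\min_{z\in\mathbb Z}\{\sigma(z)+|3x-2z|\},\qquad h:=1-d.$$
The function $d$ is symmetric and subadditive, $p$ is subadditive, and $d\le p\le d+1/3$. Hence, $p$ is a cost function, $h(x+y)\le h(x)+p(y)$, and $h+p^*\ge2/3$. Let $\pi$ be given by Proposition 3(a), and set
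$$F(x):=\tfrac12\big(3x-\pi(x)\big).$$

The function $\pi$ is piecewise linear with slopes $\pm3$, and it equals $3|x|$ near $0$. Thus, $F$ is a symmetric MDFF with slopes $0$ and $3$ and with $s(F)=0$. A piecewise linear symmetric MDFF with two slopes and $s=0$ is extremal (Köppe and Wang, 2018, Theorems 3, 5 and 11).

Evaluating $F(x)$ requires $\sigma$ only at the integers next to $3x/2$ and $3(1-x)/2$. The level of $z$ is at most $1+\log_2|z|$, so this takes polynomial time. At $x=2z/3$, we have $p(x)=\sigma(z)$ and $h(x)=1$. Therefore,
$$F(2z/3)=z-\tfrac12\sigma(z)\qquad(z\in\mathbb Z).\tag{7}$$

Now let $\mathbf w^\top\mathbf x\ge w_0$ be valid for $X$, with integer coefficients and $w_1,\dots,w_n\ge1$. We claim that one inequality (6) implies it on $P$. We may assume that $w_0\ge1$. The set
$$E:=\{\mathbf{Ax}-\mathbf b:\ \mathbf x\in\mathbb N^n,\ \mathbf w^\top\mathbf x<w_0\}$$
is finite and does not contain $\mathbf 0$. Choose $\mathbf v\in\mathbb Z^m$ and $q\ge2$ with $0<|\mathbf v^\top\mathbf e|<q$ for all $\mathbf e\in E$. Then
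$$\tau(r):=\min\Big(\{w_0\}\cup\{\mathbf w^\top\mathbf x:\ \mathbf x\in\mathbb N^n,\ \mathbf v^\top\mathbf{Ax}\equiv r\ (\mathrm{mod}\ q)\}\Big)$$
is a table, say $\tau=\tau_k$. It satisfies $\tau(\mathbf v^\top\mathbf b)=w_0$ and $\tau(\mathbf v^\top\mathbf a_j)\le w_j$. Consequently,
$$\sigma(Q_k\mathbf v^\top\mathbf b)=\varepsilon_kw_0,\qquad\sigma(Q_k\mathbf v^\top\mathbf a_j)\le\varepsilon_kw_j.$$
The last inequality also holds when $q\mid\mathbf v^\top\mathbf a_j$, because its left side is then at most $\varepsilon_k$.

Take $\mathbf u:=\frac23Q_k\mathbf v$. By (7) and $\mathbf{Ax}=\mathbf b$, inequality (6) becomes
$$\sum_j\sigma(Q_k\mathbf v^\top\mathbf a_j)\,x_j\ge\varepsilon_kw_0.$$
Since $\mathbf x\ge\mathbf 0$, the claim follows.

Let $C:=\{\mathbf r\ge\mathbf 0:\mathbf{Ar}=\mathbf 0\}$. Consider a rational valid inequality $\mathbf c^\top\mathbf x\le c_0$ with $\mathbf c^\top\mathbf r<0$ for all $\mathbf r\in C\setminus\{\mathbf 0\}$. By linear programming duality, there is a rational $\mathbf y$ for which every component of $\mathbf A^\top\mathbf y-\mathbf c$ is positive. On $P$, the inequality is equivalent to
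$$(\mathbf A^\top\mathbf y-\mathbf c)^\top\mathbf x\ge\mathbf y^\top\mathbf b-c_0.$$
After clearing denominators, the claim applies. This proves (b), where $C=\{\mathbf 0\}$.

For (a), let $\bar{\mathbf x}\in P\setminus\operatorname{conv}X$. If $X$ is empty, apply the claim to $\sum x_j\ge w_0$ with $w_0>\sum\bar x_j$. Otherwise, $\operatorname{conv}X$ is a rational polyhedron with recession cone $C$ (Meyer, 1974). Hence, $\bar{\mathbf x}$ violates a rational valid inequality $\mathbf c^\top\mathbf x\le c_0$, and $\mathbf c^\top\mathbf r\le0$ on $C$. Lower each $c_j$, $1\le j\le n$, by a small positive rational number. The inequality remains valid and violated, and now $\mathbf c^\top\mathbf r<0$ on $C\setminus\{\mathbf 0\}$. Thus, some inequality (6) cuts off $\bar{\mathbf x}$. □

**Example 3.** *With a slack variable, the program in Section 5 of (Rietz et al., 2012) has the constraint $7x_1-2x_2+x_3=9$. With $y=13/9$, the valid inequality $10x_1-3x_2\le12$ becomes $x_1+x_2+13x_3\ge9$. Here $E\subseteq[-25,47]$, so $v=1$ and $q=48$ can be used. If $k$ is the code of the resulting table, then (6) with $u=\frac23Q_k$ implies the desired inequality.*

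The multiplier is enormous even in this example. Theorem 2 describes what one function can express, and it does not provide an efficient separation method.

## 7 CONCLUSIONS

A classical MDFF other than the identity has an extremal extension to the real line exactly when its right derivative at the origin is zero. For continuous MDFFs that are not quasi-periodic, this derivative is the only obstruction to extremality that a bounded range of coefficients can reveal. Extremality on $\mathbb R$ is therefore a weak guide to the strength of the cuts computed from such a range. When the multipliers are unrestricted, one extremal function yields the integer hull of every pure integer program in equation form with integer data.

Two questions are not settled here. One is which discontinuous functions in case (c) of Theorem 1 have an extremal extension. The other is which classical MDFFs have an extension that is both extremal and quasi-periodic.
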